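\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{The sample complexity of universal photonic circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian gates and the cubic phase gate are universal for continuous-variable quantum computation. We determine how many examples are needed to train circuits built from them, with no bound on the energy. If each cubic gate is followed by a fixed amount of photon loss, circuits with $W$ trainable parameters and $t$ cubic gates have worst-case sample complexity $\Theta(Wt/\epsilon^2)$, whatever the number of modes. If every mode is lossy, $\tilde O(WL^2/\epsilon^2)$ examples suffice at depth $L$, for arbitrary input states and any number of cubic gates per layer. Both upper bounds are logarithmic in the inverse loss rate, so they stay polynomial when the loss is exponentially small. The loss and the choice of gate are both essential. Without loss the sample complexity is at least exponential in $t$, and for a single trainable Kerr gate it is infinite at every loss rate.
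\end{abstract}

\tableofcontents

\section{Introduction}
A continuous-variable (CV) quantum computer, in the model of Lloyd and Braunstein~\cite{LB}, alternates Gaussian optics with one nonlinear gate, usually the cubic phase gate or the Kerr gate. With tunable gates, the same architecture is the CV quantum neural network of Killoran et al.~\cite{Killoran}. Whether such a device can be trained from data depends on its sample complexity (SC): the number of examples after which good performance on the training set implies good performance on new inputs.

For qubits this quantity is well understood~\cite{Aaronson,CD}. In particular, $\tilde O(W)$ examples suffice for a circuit with $W$ trainable local gates, however many fixed gates surround them~\cite{Caro}. The proof covers the compact set of gates in diamond norm. It has no direct CV analogue, because Gaussian gates form a non-compact group and distinct gates can be told apart almost perfectly at high energy.

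Rosati~\cite{Rosati} began the corresponding theory for CV circuits. He obtained an energy-independent SC of $O(n^2\log n)$ for Gaussian circuits on $n$ modes, and extended it to photodetection and to linear combinations of Gaussian operations. These bounds do not involve the circuit depth. However, the last one is quadratic in the total weight of the linear combination, which in general grows exponentially with the number of non-Gaussian components. He left open both the learnability of general CV circuits and lower bounds on the SC.

Later work has concentrated on the more demanding task of tomography. Efficient protocols exist for Gaussian states~\cite{Bittel} and unitaries~\cite{Fanizza}. Under energy constraints they also exist for circuits with a constant number of non-Gaussian gates~\cite{Mele,ZZ} or a single non-Gaussian layer~\cite{ZZ}. For deep circuits, the two natural approaches to the SC both give exponential bounds. An energy cutoff $E$ costs a factor $\log E$, but cubic gates can raise the energy doubly exponentially, even in the presence of loss~\cite{Energy}. A quasi-probability expansion costs a product of one norm per gate, both in simulation~\cite{PWB,Upreti} and in known generalization bounds~\cite{Rosati,Bu}.

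In this article we show that universal CV circuits are learnable with polynomial SC at any energy, provided that the nonlinear gate is cubic and slightly lossy. At fixed loss the worst-case SC is proportional to the number of parameters times the number of cubic gates, and we prove matching upper and lower bounds. Thus depth independence does not extend to universal circuits. In contrast with qubits, even \emph{fixed} gates multiply the cost of each trainable one. We also prove a bound that is quadratic in the depth and only logarithmic in the width. Finally, we show that polynomial SC is lost if one removes the loss or uses Kerr gates.

Several ingredients come from earlier work. The action of a cubic gate on the Wigner function is an Airy transform~\cite{MF}. We combine it with Dudley's sampling argument~\cite{Dudley} and the sign counting of Goldberg and Jerrum~\cite{GJ}, and find that the SC depends only on the \emph{logarithm} of the Wigner negativity. Our depth bound follows a wave packet in a moving frame, an idea from quantum state diffusion~\cite{SBP}, and counts layer by layer as in~\cite{BMM}. The new step there is an identity showing that an arbitrarily strong shear followed by loss acts as a measurement. The resulting bounds have the same form as those for classical piecewise-polynomial networks~\cite{BMM,BHLM}. The lower bounds adapt classical digit extraction, including the use of an iterated quadratic map~\cite{KS}. The exponential one relies on quantum interference.

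Sec.~\ref{sec:setting} defines the learning problem and the circuits and states the results. Sec.~\ref{sec:upper} proves the upper bounds and Sec.~\ref{sec:lower} the lower bounds. Sec.~\ref{sec:concl} discusses what remains open.

\section{Problem setting and results summary}\label{sec:setting}
\subsection{Learning circuits from examples}
An instance $x\in\cX$ specifies an input state $\rho_x$ and a measurement operator $0\le M_x\le 1$, and it may also be encoded in the gates. A family of circuits $\Phi_{\theta,x}$, with parameters $\theta$ in an arbitrary set $\Theta\subseteq\R^W$, defines the class $\cF=\{f_\theta\}$ of acceptance probabilities
\begin{equation}
f_\theta(x)=\Tr\left[M_x\,\Phi_{\theta,x}(\rho_x)\right].
\end{equation}
Examples $(x,b)\in\cX\times\{0,1\}$ are drawn independently from an unknown distribution $Q$. The risk $R(\theta)$ is either linear, $\E|f_\theta(x)-b|$, or quadratic, $\E(f_\theta(x)-b)^2$.

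\begin{definition}[Sample complexity]
The SC $T_0(\epsilon,\delta)$ is the least $T$ for which some learner, given $T$ examples from any $Q$, outputs $\hat\theta$ with $R(\hat\theta)\le\inf_\theta R(\theta)+\epsilon$ with probability at least $1-\delta$.
\end{definition}

The linear risk is the error probability of the circuit as a classifier. For $b\equiv1$ it describes the discrimination and synthesis tasks of~\cite{Rosati}. If $b$ is the single-shot outcome of an arbitrary unknown device with acceptance probability $f(x)$, the quadratic risk equals $\E(f_\theta-f)^2$ plus a constant, so it describes agnostic learning of that device.

Throughout, $0<\epsilon,\delta\le1/2$, and $C$ and all implied constants are universal. We make the usual measurability assumptions; for instance, $\Theta$ may be taken countable.

\subsection{Continuous-variable circuits}
We write $\xi=(q_1,p_1,\dots,q_n,p_n)$ with $[q_j,p_j]=i$, so that the vacuum has variance $1/2$. Displacements satisfy $D(z)^\dagger\xi D(z)=\xi+z$. We identify a unitary with the channel it implements. The Wigner function $w_\rho$ is normalized to have integral $1$. Its norm $\|w_\rho\|_1$ measures its negativity and equals $1$ for Gaussian states.

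A Gaussian channel transports $w_\rho$ along a random affine map
\begin{equation}\label{eq:gauss}
r\mapsto Xr+d+Zg,
\end{equation}
where $g$ is a standard normal vector. Photon loss $\cL$ of rate $\nu\in(0,1)$ is the single-mode case $X=\sqrt\eta$, $d=0$, $Z=\sqrt{\nu/2}$, where $\eta=1-\nu$. We also use the phase gates
\begin{equation}
V_{s,\kappa}=\exp\left(isq^2/2+i\kappa q^3/3\right),\qquad s\in\R,\quad|\kappa|\le1 .
\end{equation}
Here $V_{s,0}$ is a Gaussian shear and $V_{0,\kappa}$ is the cubic gate.

\paragraph{Lossy circuits.} A lossy circuit is a sequence of $G$ gates. Of these, $t$ are lossy cubic gates $\cL\circ V_{0,\kappa}$ at locations independent of $\theta$. The others are arbitrary $n$-mode Gaussian channels, which may be noiseless. We write $\kappa=c^3$ with $c^2+c'^2=1$. The \emph{coefficients} of the circuit are the pairs $(c,c')$ and the entries of all $X,d,Z$.

\paragraph{Layered circuits.} A layered circuit of depth $L\ge1$ applies $\cL^{\otimes n}$ to its input and then $L$ layers of the form
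\begin{equation}\label{eq:layer}
\Big(\bigotimes_{j=1}^n\cL\circ V_{s_j,\kappa_j}\Big)\circ D(d)\circ\Gamma(O),
\end{equation}
where $\Gamma(O)$ is the interferometer with orthogonal symplectic matrix $O$. The coefficients are the $s_j,\kappa_j$ and the entries of all $O,d$. Every squeezer is a shear between two rotations, so this is the architecture of~\cite{Killoran} with cubic activations and loss on every mode.

\paragraph{Readout.} We allow two kinds of measurement operator:
\begin{enumerate}[(i)]
\item \emph{homodyne readout}, $M_x=\one\{q_1>0\}$, for which we set $k=K=0$;
\item \emph{photodetection readout}, where $M_x$ acts on $k$ modes and is supported on at most $K$ photons in each, but is otherwise arbitrary.
\end{enumerate}
The second kind includes coarse-grained photon counting and, after a Gaussian unitary, projections onto pure Gaussian states.

\paragraph{Parameters.} A family has \emph{degree} $\ell\ge1$ if, for each $x$, every coefficient is a polynomial in $\theta$ of degree at most $\ell$. The dependence on $x$ is arbitrary. Parameters may be shared between gates, and constraints are absorbed in $\Theta$; for example, an angle is represented by its sine and cosine. No bound is placed on displacements, squeezing or input energy.

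\subsection{Results summary}
Our first result bounds the SC by the number of non-Gaussian components.

\begin{theorem}\label{thm:size}
Consider a family of lossy circuits with $W$ parameters and degree $\ell$, whose inputs satisfy $\|w_{\rho_x}\|_1\le B_0$. For both risks,
\begin{equation}
T_0=O\left(\frac{W\left[t\log\frac2\nu+k\log(K+2)+\log(2B_0G\ell)\right]+\log\frac1\delta}{\epsilon^2}\right).
\end{equation}
\end{theorem}

The number of modes does not appear. Since $\log\|w_\rho\|_1$ is additive under tensor products, each copy of a fixed Fock, cat or finite-energy GKP ancilla adds only a constant inside the bracket. When all modes are lossy, negativity can be removed from the bound altogether.

\begin{theorem}\label{thm:depth}
Consider a family of layered circuits with $W$ parameters and degree $\ell$, with arbitrary input states. For both risks,
\begin{equation}
T_0=O\left(\frac{WL\left[L+\log\frac{n\ell(K+1)}{\nu\epsilon}\right]+\log\frac1\delta}{\epsilon^2}\right).
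\end{equation}
\end{theorem}

If every coefficient is trainable then $W=O(n^2L)$, and the SC is $\tilde O(n^2L^3/\epsilon^2)$. At constant depth this is the scaling of Gaussian circuits, although every mode may carry cubic gates and a detector. Both theorems are proved by uniform convergence, so any learner that minimizes the empirical risk to within $\epsilon/2$ attains them.

Our last result shows that Theorem~\ref{thm:size} is tight and that its physical assumptions are needed.

\begin{theorem}\label{thm:lower}
Take the linear risk, $\epsilon\le1/16$ and $\delta<1/5$. In each family below, $x$ only selects a coherent input state.
\begin{enumerate}[(i)]
\item For all $\nu\in(0,1)$, $W\ge2$ and $t\ge5$, there is a layered family of degree $2$ and depth $t+1$, with $t$ cubic gates and homodyne readout, such that $T_0=\Omega(Wt/\epsilon^2)$.
\item For $\nu=0$, all $W\ge2$ and all sufficiently large $t$, there is a family of degree $2$, with at most $t$ cubic gates and a vacuum projection on two modes as readout, such that $T_0=\Omega(W2^{t/12}/\epsilon^2)$.
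\item For every $\nu\in[0,1)$, one Kerr gate of trainable strength in $[0,1]$, preceded and followed by loss and with homodyne readout, has $T_0=\infty$.
\end{enumerate}
In (i) and (ii) the only trainable element is one interferometer with $W$ parameters.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Circuits & Upper bound & Lower bound\\
\hline
$t$ cubic gates, fixed loss & $O(Wt)$ & $\Omega(Wt)$\\
depth $L$, fixed loss on all modes & $\tilde O(WL^2)$ & $\Omega(WL)$\\
$t$ cubic gates, no loss & open & $\Omega(W2^{t/12})$\\
one Kerr gate, any loss & none & $\infty$\\
\hline
\end{tabular}
\caption{Worst-case SC in units of $\epsilon^{-2}$, for Gaussian inputs, homodyne readout, $G=O(t)$ and constant $\ell,\delta$.}
\end{table}

\section{Sample complexity of universal circuits}\label{sec:upper}
\subsection{Bounding the SC of signed averages}
The Rademacher average of a set $S\subseteq\R^T$ is $\E\sup_{v\in S}\frac1T\sum_i\varsigma_iv_i$, where the $\varsigma_i$ are independent uniform signs. Let $\Rad_T(\cF)$ be its supremum over the sets $\{(f(x_1),\dots,f(x_T)):f\in\cF\}$. We use the following standard facts.

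\begin{lemma}[{see \cite[Chs.~26, 27]{SSBD}}]\label{lem:std}
Let $\cF$ be a class of $[0,1]$-valued functions.
\begin{enumerate}[(a)]
\item For either risk, with probability at least $1-\delta$ the empirical and true risks differ by at most $C\big(\Rad_T(\cF)+\sqrt{\log(2/\delta)/T}\big)$, uniformly over $\cF$.
\item A set of $N$ vectors in $[0,1]^T$ has Rademacher average at most $\sqrt{2\log N/T}$.
\item If, on every $T$ points and for every $\gamma$, $\cF$ has a $\gamma$-cover of size $N_2(\gamma)$ in root-mean-square distance, then $\Rad_T(\cF)\le CT^{-1/2}\int_0^1\sqrt{\log N_2(\gamma)}\,d\gamma$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{Warren~\cite{Warren}; see \cite{GJ}}]\label{lem:warren}
A list of $m$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables takes at most $[8e\Delta(1+m/W)]^W$ sign patterns in $\{-,0,+\}^m$.
\end{lemma}

Averaging a function class against a signed measure of total variation $B$ can multiply its Rademacher average by $B$. The next lemma shows that, for the classes we need, the cost is only logarithmic when the averages are probabilities.

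\begin{lemma}\label{lem:signed}
Suppose that the functions $f_\theta:\cX\to[0,1]$ can be written as
\begin{equation}\label{eq:signed}
f_\theta(x)=\int h(\theta,x,\omega)\,\mu_x(d\omega),
\end{equation}
where $\mu_x$ is a signed measure, independent of $\theta$, of total variation at most $B\ge1$. Suppose also that each $h(\cdot,x,\omega)$ takes values in $\{0,1\}$ and is determined by the signs of $m\ge1$ polynomials in $\theta$ of degree at most $\Delta$. Then
\begin{equation}
\Rad_T(\cF)\le C\sqrt{W\log(2Bm\Delta)/T}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_T$ and $0<\gamma\le1$. Let $\theta_1,\dots,\theta_N$, with $N\ge2$, satisfy
\[
\frac1T\sum_i|f_{\theta_a}(x_i)-f_{\theta_b}(x_i)|>\gamma\qquad\text{for all }a\ne b.
\]
Draw a pair $(x,\omega)$ by choosing $x$ uniformly among the $x_i$ and then $\omega$ from the normalization of $|\mu_x|$ (arbitrarily if $\mu_x=0$). By~\eqref{eq:signed}, $h(\theta_a,x,\omega)\ne h(\theta_b,x,\omega)$ with probability greater than $\gamma/B$.

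Now draw $M=\lceil(2B/\gamma)\log N\rceil$ independent pairs. They fail to distinguish a given $a\ne b$ with probability at most $e^{-M\gamma/B}\le N^{-2}$. Hence some choice of $M$ pairs distinguishes all the $\theta_a$, and the corresponding $Mm$ polynomials take at least $N$ sign patterns. With $u=N^{1/W}$, Lemma~\ref{lem:warren} gives
\[
u\le8e\Delta\Big(1+m+\frac{2Bm}\gamma\log u\Big)\le\frac{16e\Delta Bm}\gamma(1+\log u)\le\frac{32e\Delta Bm}{\gamma}\sqrt u .
\]
Thus $N\le(32e\Delta Bm/\gamma)^{2W}$. A maximal separated set is a $\gamma$-cover in mean absolute distance. Since the functions take values in $[0,1]$, it is also a $\sqrt\gamma$-cover in root-mean-square distance. Lemma~\ref{lem:std}(c) completes the proof.
\end{proof}

\subsection{SC bound in terms of the number of cubic gates}
We now bring lossy circuits into the form~\eqref{eq:signed}. The cubic gate acts as its classical counterpart followed by convolution with an Airy function~\cite{MF}. That function is not absolutely integrable, but any amount of loss makes it so.

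\begin{lemma}\label{lem:airy}
There is a real function $A_\nu$, with $\int A_\nu=1$ and $\|A_\nu\|_1\le C\nu^{-5/4}$, such that $\cL\circ V_{0,\kappa}$ transports every integrable Wigner function along
\begin{equation}\label{eq:cubic}
(q,p)\mapsto\Big(\sqrt\eta\,q+\sqrt{\nu/2}\,g,\ \ \sqrt\eta\,(p+c^3q^2)+c\,a+\sqrt{\nu/2}\,c'g'\Big).
\end{equation}
Here $g,g'$ are standard normal variables, $a$ has signed density $A_\nu$, the three are independent, and the other modes are unchanged.
\end{lemma}

\begin{proof}
We omit the other modes from the notation. As an identity between square-integrable functions, $\int w_\rho(q,p)e^{ipy}dp=\langle q+y/2|\rho|q-y/2\rangle$. The gate multiplies this kernel by $\exp(i\kappa q^2y+i\kappa y^3/12)$. The first factor shifts $p$ by $\kappa q^2$. Loss then rescales both coordinates by $\sqrt\eta$ and adds Gaussian noise of variance $\nu/2$ to each. Apart from the shift and the rescaling, the momentum is therefore acted on by the Fourier multiplier
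\[
\chi_\kappa(y)=\exp\left(i\kappa\eta^{3/2}y^3/12-\nu y^2/4\right)=\chi_1(cy)\,e^{-\nu c'^2y^2/4}.
\]
Define $A_\nu$ by $\int A_\nu(a)e^{iay}da=\chi_1(y)$. This gives~\eqref{eq:cubic}. The function $A_\nu$ is real because $\chi_1(-y)=\overline{\chi_1(y)}$, and its integral is $\chi_1(0)=1$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|A_\nu\|_1\le C\|(1+|a|)A_\nu\|_2\le C(\|\chi_1\|_2+\|\chi_1'\|_2)\le C\nu^{-5/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:readout}
Let $M$ be a photodetection readout, and let $r_1,\dots,r_{2k}$ be the coordinates of the measured modes. There is a real function $\phi$ on $\R^{2k}$ with $\|\phi\|_1\le[C(K+1)^4]^k$ such that, whenever $w_\rho$ is integrable,
\begin{equation}
\Tr[M\rho]=\iint\one\{u_i\le r_i\text{ for all }i\le 2k\}\,\phi(u)\,w_\rho(r)\,du\,dr .
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the Weyl symbol of $M$ on the measured modes. It is a real Schwartz function, and $\Tr[M\rho]=\int Fw_\rho$. The formula follows with $\phi=\partial_1\cdots\partial_{2k}F$.

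In the Fock basis, $M$ has at most $(K+1)^{2k}$ nonzero entries, each of modulus at most $1$. It thus suffices to show that the symbol $F_{ab}$ of $|a\rangle\langle b|$ satisfies $\|\partial_q\partial_pF_{ab}\|_1\le C(K+1)^2$ for $a,b\le K$. By Cauchy--Schwarz this norm is at most $C\|(1+q^2+p^2)\partial_q\partial_pF_{ab}\|_2$. The $L^2$ norm of a symbol is proportional to the Hilbert--Schmidt norm of its operator. Differentiating a symbol, or multiplying it by a coordinate, amounts to taking a commutator or an anticommutator with a quadrature. There are at most four such operations, and each multiplies the norm by at most $C\sqrt{K+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $\omega$ collect the initial point $r$, all the variables $g,g',a$ in~\eqref{eq:gauss} and~\eqref{eq:cubic}, and, for photodetection, the variable $u$ of Lemma~\ref{lem:readout}. Let $\mu_x$ be the product of their signed distributions. It does not depend on $\theta$, and its total variation is at most
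\[
B=B_0\,(C\nu^{-5/4})^t\,[C(K+1)^4]^k .
\]
For fixed $(x,\omega)$, follow the point $r$ through the circuit. Its coordinates are polynomials in $\theta$, initially constant. A Gaussian gate raises a bound $j$ on their degree to $j+\ell$, and a cubic gate raises it to $2j+3\ell$. The final degree is therefore at most $\Delta=3\ell G2^t$.

Let $h$ indicate whether the final point satisfies $q_1>0$, or the $2k$ inequalities of Lemma~\ref{lem:readout}, according to the readout. Then~\eqref{eq:signed} holds with $m=\max(1,2k)$. Lemmas~\ref{lem:signed} and~\ref{lem:std}(a) give the result.
\end{proof}

\subsection{SC bound in terms of depth}
To remove the negativity, we represent the state as a random quantum wave packet of moderate energy, placed at a classical point of phase space. We will arrange that the packet depends on $\theta$ only through finitely many rounded numbers, while the point is a polynomial in $\theta$. We write $\|A\|_\sigma=(\Tr[A\sigma A^\dagger])^{1/2}$. By purification, $\|U\sigma U^\dagger-U'\sigma U'^\dagger\|_1\le2\|U-U'\|_\sigma$ for unitaries $U,U'$.

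\subsubsection{Two properties of photon loss}
First, loss reveals where the packet is.

\begin{lemma}[Recentring]\label{lem:recentre}
There is a single-mode instrument with outcome $y\in\R^2$ that has the following properties. Displacing its output by $y$ and then discarding $y$ gives the channel $\cL$. Discarding $y$ without displacing gives the channel that replaces the mode by a thermal state of quadrature variance at most $1/\nu$.
\end{lemma}

\begin{proof}
Let $a$ be the annihilation operator of the mode, and let $e,f$ be those of two vacuum modes. Loss is a beam splitter with output $a'=\sqrt\eta\,a+\sqrt\nu\,e$ and environment $e'=\sqrt\eta\,e-\sqrt\nu\,a$. Heterodyne detection of the environment measures $e'+f^\dagger$. Let $y$ be the point whose complex amplitude is $-\sqrt{\eta/\nu}$ times the outcome, and displace the output by $-y$. The first property is then immediate. The displaced mode is
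\[
a'+\sqrt{\eta/\nu}\,(e'+f^\dagger)=(e+\sqrt\eta\,f^\dagger)/\sqrt\nu .
\]
It does not involve $a$, and it is thermal with variance $(1+\eta)/(2\nu)$.
\end{proof}

Second, all sufficiently strong shears act as the same measurement, and their strength affects only a displacement. Let $\tau$ be the centred pure Gaussian state of an ancilla with uncorrelated quadratures $\tilde q,\tilde p$ of variances $\nu/2$ and $1/(2\nu)$. Let $\cM_s$ be the channel that measures $q$ and, on outcome $y$, outputs $\tau$ displaced by $\sqrt\eta\,(y,sy)$.

\begin{lemma}[Strong shears]\label{lem:shear}
For $s\ne0$ and any joint state $\sigma$ of the mode and other systems,
\begin{equation}
\|(\cL\circ V_{s,\kappa})(\sigma)-\cM_s(\sigma)\|_1\le\frac1{|s|}\,\big\|(p+\kappa q^2-\sqrt\eta\,\tilde p)^2\big\|_{\sigma\otimes\tau}.
\end{equation}
\end{lemma}

\begin{proof}
First let $\kappa=0$. To implement $\cM_s$, displace the ancilla by $\sqrt\eta\,(q,sq)$ and discard the original mode. The output quadratures are
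\[
q'=\tilde q+\sqrt\eta\,q,\qquad p'=\tilde p+\sqrt\eta\,sq .
\]
Suppose that $U=\exp[-i(p-\sqrt\eta\,\tilde p)^2/(2s)]$ is applied beforehand. It commutes with $q'$ and $\tilde p$, and $U^\dagger qU=q+(p-\sqrt\eta\,\tilde p)/s$. The output quadratures become
\[
\sqrt\eta\,q+\tilde q,\qquad\sqrt\eta\,(p+sq)+\nu\tilde p .
\]
Both $\tilde q$ and $\nu\tilde p$ have variance $\nu/2$, so the resulting Gaussian channel is exactly $\cL\circ V_{s,0}$. The distance in the statement is therefore at most $2\|U-1\|_{\sigma\otimes\tau}$, and $|e^{ix}-1|\le|x|$ gives the claim.

For general $\kappa$, apply this to the state $V_{0,\kappa}(\sigma)$. We have $\cM_s\circ V_{0,\kappa}=\cM_s$ and $V_{0,\kappa}^\dagger pV_{0,\kappa}=p+\kappa q^2$.
\end{proof}

\subsubsection{Simulation in a moving frame}
The simulator holds a \emph{frame} $z\in\R^{2n}$ and a \emph{packet} $\sigma$, which together represent $D(z)\sigma D(z)^\dagger$. Frames pass through gates by the exact rules
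\begin{equation}\label{eq:frame}
\begin{gathered}
\Gamma(O)\circ D(z)=D(Oz)\circ\Gamma(O),\qquad \cL\circ D(z)=D(\sqrt\eta\,z)\circ\cL,\\
V_{s,\kappa}\circ D(a,b)=D(a,b')\circ V_{s',\kappa},\qquad s'=s+2\kappa a,\quad b'=b+sa+\kappa a^2 .
\end{gathered}
\end{equation}
The last rule follows by expanding the phase around $q=a$. It shows that a distant frame changes the shear but not the cubic strength.

Fix a mesh $\gamma$ with $1/\gamma$ a positive integer. A hat on a number denotes rounding down to $\gamma\mathbb Z$. Group the orthogonal symplectic matrices by their rounded entries, and let $\hat O$ be a fixed member of the group containing $O$. Then $\|O-\hat O\|\le2n\gamma$.

The simulator first applies the instrument of Lemma~\ref{lem:recentre} to each mode of $\rho_x$, and takes the outcomes as its frame. It treats each layer~\eqref{eq:layer} as follows.
\begin{enumerate}
\item Replace $z$ by $Oz+d$, and apply $\Gamma(\hat O)$ to the packet.
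\item For each mode, with frame coordinates $(a,b)$, compute $s'$ and $b'$ from~\eqref{eq:frame}.
\begin{enumerate}[(a)]
\item If $|s'|\le1/\gamma$, apply $V_{\hat s',\hat\kappa}$ and then the instrument of Lemma~\ref{lem:recentre}. On outcome $y$, set the frame of the mode to $\sqrt\eta\,(a,b')+y$.
\item Otherwise, measure $q$ and reset the mode to $\tau$. On outcome $y$, set the frame of the mode to $\sqrt\eta\,(a+y,\,b'+s'y)$.
\end{enumerate}
\end{enumerate}
At the end it clips each coordinate of $z$ to $[-1/\gamma,1/\gamma]$ and rounds it, obtaining $\bar z$. It returns the number
\[
F_\theta(x)=\Tr[M_xD(\bar z)\sigma D(\bar z)^\dagger]\in[0,1].
\]
This number is random, since the frame and the packet are conditioned on all the outcomes.

\begin{lemma}\label{lem:sim}
For all $\theta$ and $x$, $\ |\E F_\theta(x)-f_\theta(x)|\le C\gamma Ln^2(K+1)\nu^{-2}$.
\end{lemma}

\begin{proof}
\emph{Moments.} Averaged over its outcome, each of the operations 2(a) and 2(b) replaces its mode by a centred Gaussian state with variances at most $1/\nu$. The same holds for the initial step. Hence the mean packet $\E\sigma$ between layers is a mixture of centred Gaussian states with covariance matrix at most $\nu^{-1}I$. This remains true after step~1, because $\hat O$ is orthogonal and not random. By Jensen's inequality and Wick's formula, every fixed product $A$ of at most four quadratures, possibly including $\tilde p$, satisfies
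\begin{equation}\label{eq:moments}
\E\|A\|_{\sigma\otimes\tau}\le\|A\|_{(\E\sigma)\otimes\tau}\le C\nu^{-2}.
\end{equation}

\emph{One layer.} Condition on the history before the layer. We compare the exact layer, applied to the represented state, with the state represented after the simulated layer, averaged over the new outcomes. By~\eqref{eq:frame} and Lemma~\ref{lem:recentre}, they differ only through the following substitutions on the packet.
\begin{itemize}
\item $\Gamma(O)$ is replaced by $\Gamma(\hat O)$. On the $j$-photon subspace these differ in norm by at most $j\|O-\hat O\|$. The trace-norm error is at most $4n\gamma\|\hat N\|_\sigma$, where $\hat N$ is the total photon number.
\item In case (a), $V_{s',\kappa}$ is replaced by $V_{\hat s',\hat\kappa}$. The error is at most $\gamma(\|q^2\|_\sigma+\|q^3\|_\sigma)$.
\item In case (b), $\cL\circ V_{s',\kappa}$ is replaced by $\cM_{s'}$. By Lemma~\ref{lem:shear}, the error is at most $\gamma\|(p+\kappa q^2-\sqrt\eta\,\tilde p)^2\|_{\sigma\otimes\tau}$.
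\end{itemize}
In the last two items $\sigma$ is the packet after step~1. The errors of different modes add, because channels on different modes commute and contract the trace norm. We charge each mode both errors, whichever case occurs. By~\eqref{eq:moments} and $|\kappa|\le1$, the expected total is at most $C\gamma n^2\nu^{-2}$. The initial step is exact and the exact layers are contractions. Hence the final mean represented state is within $C\gamma Ln^2\nu^{-2}$ of the true output.

\emph{Readout.} Only the frame coordinate $q_1$, or the $2k$ coordinates of the detected modes, affect the acceptance probability. If none of these is clipped, replacing $z$ by $\bar z$ changes it by at most $2\gamma\sum_i\|\xi_i\|_\sigma$.

Suppose instead that one of them, $z_i$, is clipped. Then $z_i$ and $\bar z_i$ have the same sign and modulus at least $1/\gamma$. For homodyne readout, Markov's inequality places both probabilities within $\gamma^2\|q_1\|_\sigma^2$ of the same value, $0$ or $1$. For photodetection, $M_x\le\Pi$, where $\Pi$ projects onto at most $K$ photons in the mode of $\xi_i$. We have
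\[
z_i\,\Pi D(z)=\Pi\xi_iD(z)-\Pi D(z)\xi_i,\qquad\|\Pi\xi_i\|\le\sqrt{2K+1},
\]
and likewise for $\bar z$. So both probabilities are at most $\gamma^2(\sqrt{2K+1}+\|\xi_i\|_\sigma)^2$. Summing these bounds over $i$ and using $\E\|\xi_i\|_\sigma^2\le1/\nu$ completes the proof.
\end{proof}

\subsubsection{Counting the simulations}
\begin{proof}[Proof of Theorem~\ref{thm:depth}]
The simulator has $L+1$ rounds, one for each layer and one for the readout. Its \emph{choices} in a layer are $\hat O$, the case taken on each mode, and the values $\hat s',\hat\kappa$ in case~(a). Its choice in the last round is $\bar z$.

The packet, and hence the law of the next outcomes, is determined by $x$, the choices so far and the earlier outcomes. It has no other dependence on $\theta$. We can therefore generate the outcomes as fixed functions of these data and of independent uniform seeds, using the same seeds for every $\theta$.

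Fix $x_1,\dots,x_T$ and seeds for the $T$ runs. Partition $\Theta$ into cells according to the choices made in the first $j$ rounds of all the runs. On a cell, all outcomes so far are constant. By steps~1 and~2, the frames are then polynomials in $\theta$, and each layer raises a bound $i$ on their degree to $2i+3\ell$. All the polynomials that occur thus have degree at most $\Delta=3\ell\,2^L$.

On a given cell, the next choices of one run are found by comparing $O(n^2)$ polynomials with the points of $\gamma\mathbb Z\cap[-1/\gamma,1/\gamma]$. These polynomials are the entries of $O$ and the numbers $s',\kappa$, or, in the last round, the coordinates of $z$. This makes $m\le Cn^2\gamma^{-2}$ sign tests per run. By Lemma~\ref{lem:warren}, the cell splits into at most $[8e\Delta(1+mT/W)]^W$ cells.

The vector $(F_\theta(x_i))_{i\le T}$ is constant on each final cell. It therefore takes at most $[8e\Delta(1+mT/W)]^{W(L+1)}$ values as $\theta$ varies. Apply Lemma~\ref{lem:std}(b) for fixed seeds, average over the seeds by Jensen's inequality, and use Lemma~\ref{lem:sim}:
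\[
\Rad_T(\cF)\le\frac{C\gamma Ln^2(K+1)}{\nu^2}+\sqrt{\frac{2W(L+1)\log[8e\Delta(1+mT/W)]}T}.
\]
Take $1/\gamma$ of order $Ln^2(K+1)/(\nu^2\epsilon)$, so that the first term is a small multiple of $\epsilon$. The second is equally small once $T/W\ge C\epsilon^{-2}L\log(\Delta mL/\epsilon)$. Finally,
\[
\log(\Delta mL/\epsilon)=O\Big(L+\log\frac{n\ell(K+1)}{\nu\epsilon}\Big),
\]
and Lemma~\ref{lem:std}(a) gives the theorem.
\end{proof}

\section{Limits of learnability}\label{sec:lower}
\subsection{From digit extraction to SC lower bounds}
We say that $\cF$ \emph{shatters} $N$ instances if every $0/1$ pattern on them is matched by some $f_\theta$ to within $1/8$ at each instance. The following argument is standard.

\begin{lemma}\label{lem:assouad}
If $\cF$ shatters $N$ instances, $\epsilon\le1/16$ and $\delta<1/5$, then $T_0\ge N/(2560\,\epsilon^2)$ for the linear risk.
\end{lemma}

\begin{proof}
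Put $\alpha=8\epsilon\le1/2$ and draw a uniform pattern $\beta\in\{0,1\}^N$. Let $x$ be uniform on the instances, and let $b=\beta_x$ with probability $(1+\alpha)/2$. Then $R(\theta)=(1-\alpha)/2+\alpha\,e(\theta)$, where $e(\theta)=\frac1N\sum_x|f_\theta(x)-\beta_x|$, and $\inf_\theta e(\theta)\le1/8$.

Flipping one bit of $\beta$ changes the law of $T$ examples by a relative entropy of $\frac TN\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2T/N$. If $T\le N/(40\alpha^2)$, Pinsker's inequality bounds the total variation distance by $1/5$. Every learner then has $\E\,e(\hat\theta)\ge2/5$, so $e(\hat\theta)>1/4$ with probability at least $1/5$. The same holds for some fixed $\beta$, and on this event the excess risk is greater than $\alpha/8=\epsilon$.
\end{proof}

For $\beta\in\{0,1\}^J$ and $0\le j\le J$, define
\begin{equation}
u(\beta,j)=\pi\sum_{i=1}^J\beta_i\,8^{j-i}\in[0,8^j].
\end{equation}
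For $j\ge1$ this number is within $\pi/7$ of $\pi\beta_j$ modulo $2\pi$. We say that a fixed circuit \emph{reads $J$ digits} if the following holds for some $M>0$ and all $\beta$ and $j\ge1$. Given a coherent state of mean $(Mu(\beta,j),0)$ in its first mode and vacuum in the others, it accepts with probability within $1/8$ of $1-\beta_j$. Only finitely many inputs are involved, so pointwise limits will suffice to check this property.

\begin{lemma}\label{lem:digits}
A circuit that reads $J$ digits, preceded by a suitable interferometer with $W\ge2$ parameters and degree $2$, shatters $(W-1)J$ coherent states.
\end{lemma}

\begin{proof}
Add $W-1$ modes, numbered $2,\dots,W$. For a unit vector $\theta\in\R^W$, apply the reflection $I-2\theta\theta^{\mathsf T}$ to both the positions and the momenta of modes $1,\dots,W$. For $2\le i\le W$ and $1\le j\le J$, let instance $(i,j)$ be the coherent state with $\langle q_i\rangle=M\sqrt W\,8^j$ and all other means zero.

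Given strings $\beta^{(2)},\dots,\beta^{(W)}$, let $v$ be the unit vector with $v_i=u(\beta^{(i)},0)/\sqrt W$ for $i\ge2$ and $v_1<0$. For $\theta\propto e_1-v$, the first row of the reflection is $v$. Instance $(i,j)$ then becomes a product of coherent states whose first mode has mean $(Mu(\beta^{(i)},j),0)$. It is accepted with probability within $1/8$ of $1-\beta^{(i)}_j$.
\end{proof}

\subsection{Lossy cubic gates}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We implement $t$ iterations of $P(v)=v^2-2$ at large amplitude. Choose $M_0>0$ and put $M_i=\sqrt\eta\,M_{i-1}^2$. Start from a coherent state whose mean, after the initial loss, is $(M_0v,0)$. For $i=1,\dots,t$, apply $\cL\circ V_{0,1}$, rotate by $(q,p)\mapsto(p,-q)$, and displace $q$ by $-2M_i$. End with loss and homodyne readout. This is a layered circuit of depth $t+1$.

Write the initial Wigner variable as its mean plus vacuum noise. Lemma~\ref{lem:airy} gives trajectories
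\[
q_{(i)}=\sqrt\eta\,(p_{(i-1)}+q_{(i-1)}^2)-2M_i+\omega_i,\qquad p_{(i)}=-\sqrt\eta\,q_{(i-1)}+\omega_i' .
\]
The noise variables follow a finite signed measure of total mass $1$ that does not depend on $M_0$. Fix them and let $M_0\to\infty$. By induction, $q_{(i)}/M_i\to P^{\circ i}(v)$ and $p_{(i)}/M_i\to0$. By dominated convergence, the acceptance probability tends to $\one\{P^{\circ t}(v)>0\}$ whenever $P^{\circ t}(v)\ne0$.

Take $J=\lfloor t/5\rfloor$ and $v=2^{1-t}u$ with $u=u(\beta,j)$. Since $P^{\circ t}(2\sin\varphi)=2\cos(2^t\varphi)$ for $t\ge2$,
\[
P^{\circ t}(v)=2\cos\big(2^t\arcsin(2^{-t}u)\big).
\]
The argument of the cosine differs from $u$ by at most $u^34^{-t}\le2^{9J-2t}\le1/2$. As $\pi/7+1/2<\pi/2$, the cosine has sign $(-1)^{\beta_j}$. So the circuit reads $J$ digits when $M_0$ is large. The reflection of Lemma~\ref{lem:digits} commutes with uniform loss and can be placed in the first layer. Lemmas~\ref{lem:digits} and~\ref{lem:assouad} finish the proof.
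\end{proof}

\subsection{Lossless cubic gates}
Without loss, a circuit can compute a step function to doubly exponential precision, use it to imprint a phase, and uncompute it. The result is a two-path interferometer that keeps its contrast over doubly exponentially many fringes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
\emph{The step function.} Let $P(y)=y^2-1$, with fixed point $y_*=(1-\sqrt5)/2$. Then $P^{\circ2}(y)=y^2(y^2-2)$. For $y\in(y_*,0)$ we have $y<P^{\circ2}(y)<0$, so the even iterates increase to $0$, uniformly on compact subsets. Since $|P^{\circ2}(y)|\le2y^2$ there, the convergence is doubly exponential. Also, $P$ maps $(-1,y_*)$ onto $(y_*,0)$, so on the former interval the even iterates converge to $P(0)=-1$ in the same way.

Fix a Gaussian distribution centred at $y_*$ and a compact set $S\subset(-1,0)\setminus\{y_*\}$ of probability at least $0.99$. There is a constant $r_0$ such that
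\begin{equation}\label{eq:step}
\big|P^{\circ2r}(y)+\one\{y<y_*\}\big|\le2^{-2^{r-r_0}}\qquad(y\in S,\ r\ge r_0).
\end{equation}

\emph{The circuit.} Take two probe modes, with quadratures $(q,p)$ and $(q',p')$, in a fixed pure Gaussian state in which $q$ has the distribution above. Let $H_\lambda$ be the unitary that squeezes $q'$ by a factor $\lambda>0$, applies $\exp[-i(q^2-1)p']$, and swaps the two modes. It maps positions by
\[
(y,y')\mapsto(P(y)+\lambda y',\,y).
\]
As in~\cite{KA}, the identity $6q^2p'=(p'+q)^3+(p'-q)^3-2p'^3$ between commuting operators implements $H_\lambda$ exactly with Gaussian unitaries and three cubic gates.

The circuit prepares the probe and applies $H_\lambda^{2r}$. It then couples the probe to the input mode by the Gaussian gate $\exp(iq_1q/M)$. Finally it undoes $H_\lambda^{2r}$ and the preparation, and projects the probe onto the vacuum. It uses $12r$ cubic gates, and we take $r=\lfloor t/12\rfloor$.

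\emph{The acceptance probability.} Let $Y_\lambda(y,y')$ be the first position after $2r$ steps. Between the preparation and its inverse, the circuit multiplies the wave function by $\exp(iq_1Y_\lambda/M)$. On a coherent input of mean $(Mu,0)$ it therefore accepts with probability
\[
\E_{q_1}\big|\E_{y,y'}\,e^{iq_1Y_\lambda(y,y')/M}\big|^2\ \longrightarrow\ \big|\E_y\,e^{iuP^{\circ2r}(y)}\big|^2\qquad(\lambda\to0,\ M\to\infty),
\]
by dominated convergence. Put $J=\lfloor(2^{r-r_0}-8)/3\rfloor$, so that $u\,2^{-2^{r-r_0}}\le2^{-8}$ for $u\le8^J$. By~\eqref{eq:step}, the last expectation is within $0.02+2^{-8}<0.025$ of $(1+e^{-iu})/2$. The limiting probability is thus within $0.05$ of $\cos^2(u/2)$.

For $u=u(\beta,j)$, the value $\cos^2(u/2)$ is within $\sin^2(\pi/14)<0.05$ of $1-\beta_j$. So for small $\lambda$ and large $M$ the circuit reads $J=\Omega(2^{t/12})$ digits. Lemmas~\ref{lem:digits} and~\ref{lem:assouad} finish the proof.
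\end{proof}

The inequalities in this proof are strict, and acceptance probabilities are continuous in $\nu$. The same instances are therefore shattered for all sufficiently small $\nu>0$. Hence the dependence on $\nu$ cannot be dropped from Theorem~\ref{thm:size}.

\subsection{Kerr gates}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $\hat N=a^\dagger a$ and $U_\theta=\exp[i\theta\hat N(\hat N-1)/2]$, so that $U_\theta^\dagger aU_\theta=e^{i\theta\hat N}a$. Loss before the gate only rescales a coherent input. If a coherent state of real amplitude $\alpha>0$ enters the gate, the output has
\[
\langle a\rangle=\alpha\exp[\alpha^2(e^{i\theta}-1)],\qquad\langle a^\dagger a\rangle=\alpha^2 .
\]
Fix $J$. Let instance $j$ have $\alpha^2=M8^j$, and for a string $\beta$ take $\theta=u(\beta,0)/M$. As $M\to\infty$, $\langle a\rangle/\alpha\to e^{iu(\beta,j)}$. The two quadrature variances sum to $2(\alpha^2-|\langle a\rangle|^2)+1=o(\alpha^2)$. After the final loss, $q/\alpha$ therefore converges in probability to $\sqrt{2\eta}\cos u(\beta,j)$, which has sign $(-1)^{\beta_j}$. The family shatters $J$ instances for every $J$, and Lemma~\ref{lem:assouad} gives $T_0=\infty$.
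\end{proof}

\section{Conclusions}\label{sec:concl}
Circuits of Gaussian and lossy cubic gates can be trained from polynomially many examples, with no assumption on the energy or on the data distribution. At fixed loss, each cubic gate adds a constant to the worst-case cost of each trainable parameter. This answers, for the standard universal gate set, the questions of~\cite{Rosati} on general circuits and on lower bounds. It also shows that energy-independent learnability is sensitive to the model: the ideal cubic gate makes the SC at least exponential, and the equally universal Kerr gate makes it infinite.

Our results concern the number of examples and do not address the time needed to minimize the empirical risk. The lower bounds use very large amplitudes or squeezing, so they do not exclude better bounds for devices with a small known energy budget.

Three questions remain open. We do not know whether lossless cubic circuits of a fixed size always have finite SC. There is a factor $L$ between our bounds in terms of depth, as there is for classical piecewise-polynomial networks~\cite{BHLM}. Finally, our upper bounds assume that each lossy cubic gate has bounded strength, and we do not know whether this assumption can be removed when every mode is lossy.

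\end{document}
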